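# The Value-Query Complexity of Submodular Welfare Maximization Above the Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $m$ items among $k\ge2$ bidders with monotone submodular valuations, accessed by value queries. Mirrokni, Schapira and Vondrák proved that, for fixed $k$ and fixed $\beta>0$, the approximation ratio $1-(1-1/k)^k+\beta$ requires exponentially many queries.

We determine the exponent up to absolute constants. For randomized algorithms with unrestricted computation, and for every $\beta$ between $200\sqrt{\ln(km)/m}$ and $(1-1/k)^k$, the number of queries that is necessary and sufficient to attain this ratio in expectation is $\exp(\Theta(\beta^2m))$. The constants do not depend on $k$. Consequently, with $Q$ queries, where $Q$ lies between a fixed polynomial in $km$ and $2^m$, the best possible ratio is
$$1-(1-1/k)^k+\Theta\Big(\sqrt{(\log Q)/m}\Big).$$
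The lower bound holds for identical valuations when $k\le40/\beta$. The matching algorithm is efficient in queries only, not in running time.

## 1 Introduction

A combinatorial auction consists of a set $M$ of $m$ items and $k$ bidders, where $k,m\ge2$. Bidder $i$ has a valuation $v_i:2^M\to\mathbb R_+$, and we write $v_i(j\mid S)=v_i(S\cup\{j\})-v_i(S)$. All valuations in this paper are normalized, monotone and submodular. That is, $v_i(\emptyset)=0$, and $v_i(j\mid S)$ is nonnegative and nonincreasing in $S$. The task is to find disjoint bundles $S_1,\dots,S_k$ of large welfare $\sum_iv_i(S_i)$. The largest possible welfare is denoted by OPT.

What can be achieved depends on how the valuations are accessed.

- **Value queries** return $v_i(S)$ for a chosen bidder $i$ and bundle $S$. This is the model studied here.
- **Demand queries** return a most profitable bundle at given item prices. They allow ratios above $1-1/e$ in polynomial time [6, 18].
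- **General queries** measure communication. Even in this model, a constant improvement over $1-1/(2e)$ has exponential cost [2].

With value queries, the greedy algorithm has ratio $1/2$ [11], and the continuous greedy algorithm has ratio $1-1/e$ [16]. The latter is optimal unless P = NP [10]. Feldman, Naor and Schwartz [7] refined the guarantee for $k$ bidders, up to sampling error, to
$$\alpha_k=1-(1-1/k)^k .$$
The main theorem of Mirrokni, Schapira and Vondrák [14] states that for fixed $k$ and $\beta>0$, the ratio $\alpha_k+\beta$ requires exponentially many value queries. Their method later became the symmetry gap technique [17].

This locates the threshold, but it does not say how many queries are needed to pass it by a given amount. The construction in [14] hides a partition inside a band of width $\frac1ke^{-4k^6/\beta}$. The resulting bound has exponent $m\,e^{-\Theta(k^6/\beta)}$, which is superlogarithmic only when $\beta=\Omega(k^6/\log m)$.

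For $0<\beta\le1-\alpha_k$, let $Q(k,m,\beta)$ be the least worst-case number of value queries of a randomized algorithm whose expected welfare is at least $(\alpha_k+\beta)\mathrm{OPT}$ on every instance. Queries may be adaptive, and computation between them is free. We prove two theorems.

**Theorem:** If $\beta\ge200\sqrt{\ln m/m}$, then $Q(k,m,\beta)\ge\exp(\beta^2m/20000)$. When $k\le40/\beta$, this holds even for identical valuations.

This replaces the factor $e^{-\Theta(k^6/\beta)}$ in the exponent of [14] by $\Omega(\beta^2)$, with no dependence on $k$. Polynomial dependence on $\beta$ was known in related settings.

- Feige, Mirrokni and Vondrák [5] obtained the exponent $\Omega(\beta^2m)$ for unconstrained maximization beyond $1/2$. Dughmi and Vondrák [4] used a similar two-part construction for monotone functions.
- Under a cardinality constraint, Li, Liu and Vondrák [12] showed hardness of the ratio $1-1/e+\Omega(m^{-1/4})$.
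- For a cardinality budget $r\le\beta m$, Jiang et al. [9] obtained the exponent $\Omega(\beta^2r)$ for the ratio $1-1/e+\beta$, even with quantum queries. They use a hard family of Feldman and Kuhnle.

Our construction has $k$ parts and reaches the exact threshold $\alpha_k$, with a loss that is linear in the width of the band and independent of $k$.

**Theorem:** There is an absolute constant $C$ such that $Q(k,m,\beta)\le(km)^C\exp(C\beta^2m)$ for all $0<\beta\le1-\alpha_k$.

So the exponent in the first theorem is optimal for every number of bidders. Nemhauser and Wolsey [15] gave a trade-off between queries and approximation under a cardinality constraint, where one can enumerate part of an optimal solution. Enumerating a $\beta$ fraction of an optimal allocation would put $\beta m$ in the exponent, so a different method is needed. We know of no earlier algorithm for submodular welfare with exponent $O(\beta^2m)$. Our algorithm performs exponential computation between queries, and we have not optimized its very large constant $C$.

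**Corollary:** If $(km)^{2C}\le Q\le2^m$, the best expected ratio of a randomized algorithm with $Q$ value queries is $\alpha_k+\Theta(\sqrt{\ln Q/m})$, with absolute constants.

To see this, take $C\ge8$ without loss of generality. Apply the second theorem with $\beta=\sqrt{\ln Q/(2Cm)}\le1/4$, and the first with $\beta=200\sqrt{\ln Q/m}$. (If the latter exceeds $1-\alpha_k$, there is nothing to prove.) In particular, suppose that $k$ is polynomial in $m$ and the query budget is a polynomial of large enough fixed degree. Then the optimal advantage over $\alpha_k$ is $\Theta(\sqrt{\log m/m})$.

## 2 Value-Query Complexity of Submodular Welfare: The Lower Bound

This section proves the following strengthening of [14, Theorem 2.1].

**Theorem 2.1.** *Let $200\sqrt{\ln m/m}\le\beta\le1-\alpha_k$. Then $Q(k,m,\beta)\ge\exp(\beta^2m/20000)$. If $k\le40/\beta$, the bound also applies to algorithms that are only required to handle identical valuations.*

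As in [14], the items are secretly divided into parts, and the value of a bundle depends on the fractions $x_1,\dots,x_k$ of the parts that it contains. We start from the same function $1-\prod_i(1-x_i)$ and must make it depend only on $s=\sum_ix_i$ near the diagonal.

We do so by moving the point $x$ towards the diagonal before evaluating the function. For two coordinates, this idea appears in [4, 5]. Here each coordinate may move by $\epsilon(1+s)$. The allowance grows with $s$ because larger bundles fluctuate more. This growth causes a small violation of submodularity, which we repair, as in [14], by adding a concave function of $s$. We use
$$\psi(s)=23\big(3-(3+s)e^{-s}\big),\qquad \psi'(s)=23(2+s)e^{-s},\qquad\psi''(s)=-23(1+s)e^{-s}.$$
Note that $\psi(0)=0$ and $35<\psi(1)<36$.

**Lemma 2.2.** *Let $k\ge2$ and $0<\epsilon\le1/k$, and put $g(s)=1-(1-s/k)^k+\epsilon\psi(s)$. There is a function $f:[0,1]^k\to\mathbb R$ with the following properties.*

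1. *The partial derivatives of $f$ are continuous, nonnegative, and nonincreasing in every coordinate.*
2. *If $s=\sum_ix_i$ and $|x_i-s/k|\le\epsilon(1+s)$ for all $i$, then $f(x)=g(s)$. In particular, $f(0)=0$.*
3. *$f(e_i)\ge1$ for every standard basis vector $e_i$.*

*Proof.* Let $w=\epsilon(1+s)$. Given a level $\lambda$, let $y_i$ be the point of $[x_i-w,x_i+w]$ closest to $\lambda$. Each $y_i$ is continuous and nondecreasing in $\lambda$. The sum $\sum_iy_i$ is at most $s$ at $\lambda=\min_ix_i$ and at least $s$ at $\lambda=\max_ix_i$. Hence some level in between gives $\sum_iy_i=s$.

By monotonicity, all levels with this sum give the same vector $y=y(x)$. This vector lies in $[0,1]^k$, since $y_i$ is between $x_i$ and $\lambda$. Define
$$H(y)=1-\prod_i(1-y_i),\qquad f(x)=H(y(x))+\epsilon\psi(s).$$

Under the hypothesis of property 2, the level $\lambda=s/k$ gives $y_i=s/k$ for all $i$, so $f(x)=g(s)$. At $x=e_i$ we have $H(y)\ge y_i\ge1-2\epsilon$, and property 3 follows from $\psi(1)>2$.

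For property 1, we divide the cube into pieces. Given a partition $(I_+,I_-,I_0)$ of $[k]$, let $P$ be the set of points $x$ that have a level $\lambda$ with $\sum_i y_i=s$ and
$$x_i-w\ge\lambda\ \text{ on }I_+,\qquad x_i+w\le\lambda\ \text{ on }I_-,\qquad|x_i-\lambda|\le w\ \text{ on }I_0 .$$
These conditions are linear in $(x,\lambda)$, so $P$ is a closed polytope. The pieces cover the cube. On a nonempty piece,
$$y=Lx+wb,$$
where the symmetric matrix $L$ averages the coordinates in $I_0$ and fixes the others. The vector $b$ equals $-1$ on $I_+$, $1$ on $I_-$, and $(|I_+|-|I_-|)/|I_0|$ on $I_0$. Since $\sum_iy_i=s$, we have $\sum_ib_i=0$. Since $|y_i-x_i|\le w$, averaging over $I_0$ shows that $\|b\|_\infty\le1$.

Thus $y$ is continuous on the cube, and on $P$ the function $f$ agrees with the smooth function $f_P(x)=H(Lx+wb)+\epsilon\psi(s)$. Write
$$H_p=\prod_{r\ne p}(1-y_r),\qquad G=\min_{\theta\in\mathbb R}\sum_p|H_p-\theta|,\qquad\Gamma_i=H_i-\epsilon G+\epsilon\psi'(s).$$
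These are continuous functions of $x$ that do not refer to a piece.

**Claim.** At every point of $P$ and for all $i,l$,

(a) $\partial_if_P=\Gamma_i$;

(b) $\Gamma_i\ge0$;

(c) $\partial_l\partial_if_P\le0$.

Let $A_{pq}=\prod_{r\ne p,q}(1-y_r)$ for $p\ne q$, and let $A_{pp}=0$. Then $H$ has gradient $(H_p)_p$ and Hessian $-A$. From $1-y_r\le e^{-y_r}$ we get $H_p\le e^{1-s}$ and $0\le A_{pq}\le e^{2-s}$.

(a) Since $H_p-H_q=(y_p-y_q)A_{pq}$, there is a number $\theta$ with $H_p\ge\theta$ on $I_+$, $H_p\le\theta$ on $I_-$, and $H_p=\theta$ on $I_0$. In particular, $L\nabla H=\nabla H$. For every $\theta'$,
$$-\langle b,\nabla H\rangle=-\sum_pb_p(H_p-\theta')\le\sum_p|H_p-\theta'|,$$
with equality at $\theta'=\theta$. So $\langle b,\nabla H\rangle=-G$. The derivative of $Lx+wb$ with respect to $x_i$ is $Le_i+\epsilon b$, and the chain rule gives (a).

(b) Taking $\theta=\prod_r(1-y_r)$ in the definition of $G$ gives $G\le\sum_py_pH_p\le se^{1-s}\le\psi'(s)$.

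(c) For $q\neq p$ we have $A_{pq}=H_p+y_qA_{pq}$. Since $\sum_qb_q=0$,
$$|(Ab)_p|=\Big|-b_pH_p+\sum_{q\ne p}b_qy_qA_{pq}\Big|\le(1+s)e^{2-s}.$$
The vectors $Le_i$ and $Le_l$ are nonnegative and have $\ell_1$ norm $1$, while $\|b\|_1\le k$. Therefore
$$\begin{aligned}\partial_l\partial_if_P&=-(Le_i+\epsilon b)^{\mathsf T}A(Le_l+\epsilon b)+\epsilon\psi''(s)\\&\le(2\epsilon+\epsilon^2k)(1+s)e^{2-s}-23\epsilon(1+s)e^{-s}\le0,\end{aligned}$$
because $\epsilon k\le1$ and $3e^2<23$. This proves the claim.

Every axis-parallel segment in the cube is a finite union of closed segments that each lie in one piece. As $f$ and $\Gamma_i$ are continuous, (a) shows that $\partial_if=\Gamma_i$ everywhere. Parts (b) and (c) then give property 1. ∎

*Proof of Theorem 2.1.* Put $\epsilon=\beta/40$, $\kappa=\min\{k,\lfloor1/\epsilon\rfloor\}$ and $n=\lfloor m/\kappa\rfloor$. The hypothesis gives $\epsilon^2m\ge25\ln m$, so $2\le\kappa\le m-1$. Let $f$ and $g$ be given by Lemma 2.2 in dimension $\kappa$.

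Fix a set $X$ of $\kappa n\ge m/2$ items, and partition it uniformly at random into sets $X_1,\dots,X_\kappa$ of size $n$. In the *hidden instance*, the first $\kappa$ bidders have the valuation
$$v(S)=f\big(|S\cap X_1|/n,\dots,|S\cap X_\kappa|/n\big).$$
In the *reference instance*, they have the valuation $v_0(S)=g(|S\cap X|/n)$. Any further bidders have the zero valuation in both instances. If $k\le40/\beta$, there are no further bidders.

A marginal value of $v$ is zero or an integral of a partial derivative of $f$. So $v$ is monotone and submodular by property 1, and its optimum is at least $\kappa$ by property 3. The function $g$ is increasing and concave on $[0,\kappa]$. Hence $v_0$ is also monotone and submodular, and every allocation in the reference instance has welfare at most
$$\kappa g(1)\le\kappa(\alpha_\kappa+36\epsilon)\le\kappa(\alpha_k+37\epsilon).$$
For the last step, if $\kappa<k$ then $\kappa\ge1/(2\epsilon)$, and so $\alpha_\kappa\le1-1/e+1/(e\kappa)\le\alpha_k+\epsilon$.

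Fix a bundle $S$ and let $s=|S\cap X|/n$. The variable $|S\cap X_i|$ is hypergeometric with mean $\mu=ns/\kappa$. The Chernoff bound, which remains valid for sampling without replacement [8], says that it deviates from $\mu$ by more than $d$ with probability at most $2\exp(-d^2/(2\mu+d))$. For $d=\epsilon n(1+s)$ we have $2\mu+d\le3n(1+s)/\kappa$, so
$$\frac{d^2}{2\mu+d}\ge\frac{\epsilon^2n\kappa}{3}\ge\frac{\epsilon^2m}{6}.$$
By property 2, $\Pr[v(S)\ne v_0(S)]\le2\kappa e^{-\epsilon^2m/6}$.

Now fix the coins of an algorithm that makes $Q$ queries, and run it on the reference instance. Its queries and the bundles it gives to the first $\kappa$ bidders do not depend on the partition. Except with probability
$$p=2\kappa(Q+\kappa)e^{-\epsilon^2m/6},$$
the valuations $v$ and $v_0$ agree on all these sets. In that event the algorithm has the same run and the same welfare on the hidden instance. Averaging over the coins, its expected ratio on some hidden instance is at most $\alpha_k+37\epsilon+p$.

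A ratio of $\alpha_k+40\epsilon$ therefore forces $p\ge3\epsilon$. Using $\kappa\le1/\epsilon$, $\epsilon^2\ge1/m$ and $e^{\epsilon^2m/12}\ge m^2$, we obtain
$$Q+\kappa\ge\epsilon^2e^{\epsilon^2m/6}\ge m\,e^{\epsilon^2m/12}.$$
Since $\kappa\le m-1$, it follows that $Q\ge e^{\epsilon^2m/12}=e^{\beta^2m/19200}$. ∎

**Remark 2.3.** Some restriction on $k$ is necessary in the statement about identical valuations. If $k\ge m$, giving each item to a different bidder is optimal and needs no queries.

## 3 Value-Query Complexity of Submodular Welfare: The Upper Bound

This section shows that no construction can have a larger exponent, apart from a constant factor.

**Theorem 3.1.** *There is an absolute constant $C$ such that $Q(k,m,\beta)\le(km)^C\exp(C\beta^2m)$ for all $k,m\ge2$ and $0<\beta\le1-\alpha_k$.*

We use the Poisson rounding of [3]. For $\tau\in\mathbb R_+^M$, let $S(\tau)$ contain each item $j$ independently with probability $1-e^{-\tau_j}$. The function $F_i(\tau)=\mathbb E\,v_i(S(\tau))$ satisfies
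$$\partial_jF_i(\tau)=\mathbb E\,v_i(j\mid S(\tau)).$$
Put $T=-k\ln(1-1/k)$. Then $1<T\le2\ln2$ and $e^{-T}=1-\alpha_k\ge1/4$.

In these coordinates, the measured continuous greedy algorithm [7] distributes an intensity of $T$ per item among the bidders and obtains the ratio $1-e^{-T}$. An item is used up completely only if its intensity is divided evenly. We create uneven divisions on purpose.

The algorithm keeps a list of all allocations that could still be optimal. It samples about $1/\gamma$ of them independently and follows each one for time $\gamma$. The sampling variance leaves $\Omega(\gamma)$ of each item unused in expectation, which lets the process run longer.

A sampled allocation may of course fail to provide the expected gain. But each sample changes a bidder's random bundle only by a likelihood ratio with second moment $\exp(O(\gamma^2m))$. So such failures imply that a query to the bundle removes a noticeable fraction of the whole list. The elimination argument is that of the halving algorithm [13], and replacing one sample by an independent copy is a standard device from stability theory [1].

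We begin with the change of measure.

**Lemma 3.2.** *Let $\tau,\tau'\in\mathbb R_+^M$, with $\tau_j=0$ whenever $\tau'_j=0$. For every family $\mathcal B$ of bundles,*
$$\Pr[S(\tau)\in\mathcal B]\le\exp\Big(\frac12\sum_{j:\tau'_j>0}\frac{(\tau_j-\tau_j')^2}{\tau_j'}\Big)\sqrt{\Pr[S(\tau')\in\mathcal B]}.$$

*Proof.* The set $S(\tau)$ is the support of a vector of independent Poisson variables with means $\tau_j$. The likelihood ratio of $\mathrm{Poisson}(\tau_j)$ to $\mathrm{Poisson}(\tau'_j)$ has second moment $\exp((\tau_j-\tau_j')^2/\tau_j')$ under the latter distribution. Multiply over $j$ and apply the Cauchy–Schwarz inequality. ∎

**Definition 3.3.** *A* candidate *$c$ is a partition $(O_1,\dots,O_k)$ of $M$ together with weights $a_j\ge0$ for $j\in M$. Write $a(B)=\sum_{j\in B}a_j$, and call $a(M)$ the* value *of $c$. A pair $(i,S)$* refutes *$c$ if some $B\subseteq O_i$ satisfies*
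$$a(B)>v_i(S)+\sum_{j\in B}v_i(j\mid S).$$

At most $m+1$ queries determine all the candidates that $(i,S)$ refutes. By monotonicity and submodularity, the right-hand side is at least $v_i(B)$. Hence a candidate with $a(B)\le v_i(B)$ for all $i$ and all $B\subseteq O_i$ is never refuted.

**One round.** Fix an integer $n\ge2^{11}$, and put $\gamma=1/(4n)$ and $\rho=2^{-13}$. A round starts with a finite nonempty set $\mathcal C$ of candidates, all of the same value $W$. Let $\pi$ be the uniform distribution on $\mathcal C$, and let $q_{ij}=\pi(j\in O_i)$. Thus $\sum_iq_{ij}=1$ for every $j$.

Call a candidate *heavy for $i$* if $\sum_{j\in O_i}1/q_{ij}>m/\rho$. Following a heavy candidate could change the bundle of bidder $i$ too much, so bidder $i$ will skip such samples. Let $E_i$ be the set of candidates that are heavy for $i$. The sum in the definition has mean at most $m$, so $\rho_i=\pi(E_i)\le\rho$ by Markov's inequality. To compensate for the skipped samples, we use the signed measure
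$$\Delta_i=\pi|_{E_i}-\rho_i\pi,$$
where $\pi|_{E_i}$ is the unnormalized restriction of $\pi$. The total mass of $\Delta_i$ is zero.

Let $h(t)=\pm\gamma e^t/(e^{1/8}-1)^2$, with the plus sign on $[0,1/8)$ and the minus sign on $[1/8,1/4)$. Then
$$|h|\le\tfrac12,\qquad\int_0^{1/4}e^{-t}h(t)\,dt=0,\qquad\int_0^{1/4}h(t)\,dt=-\gamma .\tag{1}$$
This small tilt will save capacity on heavy candidates at no cost in value.

In the steps below, $t$ is the time *remaining* in the continuous process. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $u=(T/k,\dots,T/k)\in\mathbb R^k$.

1. Sample $c^1,\dots,c^n$ independently from $\pi$. Let $\nu_i^r$ be the point mass $\delta_{c^r}$ if $c^r\notin E_i$, and let $\nu_i^r=\pi$ otherwise.

2. For $t\in[(r-1)\gamma,r\gamma)$ and $r=1,\dots,n$, put
$$\mu_{it}=\tfrac12\nu_i^r+\tfrac12\pi+\big(\tfrac12+h(t)\big)\Delta_i,\qquad d_{ij}(t)=\mu_{it}(j\in O_i).$$

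3. For each item $j$, let $q_j=(q_{ij})_i$, and let $Z_j\in\mathbb R^k$ have coordinates $Z_{ij}=\int_0^{1/4}d_{ij}(t)\,dt$. Put
$$N_j=\sum_iZ_{ij}-\tfrac14,\qquad z_j=Z_j+\big(T-\tfrac14-N_j\big)q_j,$$
$$\sigma_j=\tfrac18\|z_j-u\|^2,\qquad T_j=T-N_j+\sigma_j .$$

4. For $t\in[1/4,2]$, put $\mu_{it}=\pi$ and $d_{ij}(t)=q_{ij}\mathbf 1[t<T_j]$. For all $t\in[0,2]$, define $\tau_i(t)\in\mathbb R_+^M$ by $\tau_{ij}(t)=\int_t^2d_{ij}(t')\,dt'$.

5. Independently for each item $j$, give it to one bidder or to nobody, so that bidder $i$ receives it with probability $1-e^{-\tau_{ij}(0)}$. Query the welfare of this allocation.

6. Choose $i\in[k]$ and $t\in[0,2]$ uniformly at random, sample $S=S(\tau_i(t))$, and delete from $\mathcal C$ every candidate refuted by $(i,S)$.

A round makes at most $k+m+1$ queries. In step 2, we have $\frac12+h(t)\in[0,1]$ and $\rho_i\le\frac12$, so $\mu_{it}$ is a probability distribution. Moreover $\mathbb E\,\nu_i^r=\pi-\Delta_i$. For $t\in[(r-1)\gamma,r\gamma)$ we therefore have
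$$\mathbb E\,\mu_{it}=\pi+h(t)\Delta_i,\qquad\mu_{it}\le\tfrac12\delta_{c^r}+2\pi .\tag{2}$$

The next lemma shows that step 5 is possible and that each item is, on average, available for longer than $T$.

**Lemma 3.4.** *For every item $j$, we always have $3/4\le T_j\le2$ and $\sum_i(1-e^{-\tau_{ij}(0)})\le1$. Furthermore,*
$$\mathbb E\big[1-e^{-T_j}\big]\ge\alpha_k+2^{-13}\gamma .$$

*Proof.* We drop the index $j$ from $q,Z,N,z,\sigma$. Write $\mathrm{sum}(x)$ for the sum of the coordinates of a vector $x$. Define vectors in $\mathbb R^k$ by
$$U_i^r=\mathbf 1[j\in O_i^r],\qquad V_i^r=\mathbf 1[c^r\in E_i]\,(q_i-U_i^r),\qquad D_i=\Delta_i(j\in O_i),$$
where $O_i^r$ is the bundle of bidder $i$ in $c^r$. The vector $Y^r=U^r+V^r$ has coordinates $\nu_i^r(j\in O_i)$ and mean $q-D$. By (1) and $n\gamma=1/4$,
$$Z=\frac\gamma2\sum_{r=1}^nY^r+\frac q8+\Big(\frac18-\gamma\Big)D,\qquad\mathbb E Z=\frac q4-\gamma D.\tag{3}$$

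Let $\ell=\sum_i\pi(c\in E_i\text{ and }j\in O_i)\in[0,1]$. Then
$$\ell-\rho\le\mathrm{sum}(D)\le\ell,\qquad\|D\|_1\le2,\qquad|\mathrm{sum}(V^r)|\le1 .$$
Also $\|V^r\|_1\le\sum_i\mathbf 1[c^r\in E_i](q_i+U_i^r)$. The right-hand side is at most $2$ and has mean at most $\rho+\ell$. Hence
$$\mathbb E\|V^r\|_1^2\le2(\rho+\ell).\tag{4}$$

*Feasibility.* By (3),
$$N=\frac\gamma2\sum_r\mathrm{sum}(V^r)+\Big(\frac18-\gamma\Big)\mathrm{sum}(D),$$
so $|N|\le1/4$. It follows that $z\ge0$ and $\mathrm{sum}(z)=T$. Thus $\|z-u\|\le T$ and $\sigma\le T^2/8<1/4$, which gives $3/4\le T_j\le2$. In particular, $\tau_{ij}(0)=z_i+\sigma q_i$.

The function $\phi(x)=1-e^{-x}$ satisfies $\phi''\le-1/4$ on $[0,T]$, and $k\phi(T/k)=1$. Taylor's theorem at $T/k$ gives
$$\sum_i\phi(z_i)\le1-\tfrac18\|z-u\|^2=1-\sigma .$$
Since $\phi$ is 1-Lipschitz on $\mathbb R_+$, we conclude that $\sum_i\phi(z_i+\sigma q_i)\le1$.

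*The moments of $N$.* By (3), $\mathbb EN=-\gamma\,\mathrm{sum}(D)$. By independence and (4), $\mathrm{Var}\,N\le\frac{n\gamma^2}4\cdot2(\rho+\ell)$. So
$$\mathbb EN\le\gamma(\rho-\ell),\qquad\mathbb EN^2\le\frac{\gamma(\rho+\ell)}8+\gamma^2 .\tag{5}$$

*The mean of $\sigma$.* For a random vector $X$, write $\mathrm{Var}\,X=\mathbb E\|X-\mathbb EX\|^2$. Consider the linear map $\Lambda x=x-\mathrm{sum}(x)\,q$. It satisfies $\Lambda q=0$ and $\|\Lambda x\|\le2\|x\|_1$, and we have $z=Tq+\Lambda Z$.

Since $U^r-q=\Lambda Y^r-\Lambda V^r$, inequality (4) gives
$$1-\|q\|^2=\mathrm{Var}\,U^r\le2\,\mathrm{Var}(\Lambda Y^r)+16(\rho+\ell).$$
By independence of the samples,
$$\mathrm{Var}\,z=\frac\gamma{16}\mathrm{Var}(\Lambda Y^1)\ge\frac\gamma{32}\big(1-\|q\|^2\big)-\frac{\gamma(\rho+\ell)}2 .$$
Next, $\mathbb Ez=Tq-\gamma\Lambda D$ and $\|\Lambda D\|\le4$. Since $\|Tq-u\|^2=T^2(\|q\|^2-1/k)$, we get
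$$\|\mathbb Ez-u\|^2\ge\tfrac12\big(\|q\|^2-1/k\big)-16\gamma^2 .$$
Adding these two bounds and using $1-1/k\ge1/2$, we obtain
$$8\,\mathbb E\sigma\ge\frac\gamma{64}-\frac{\gamma(\rho+\ell)}2-16\gamma^2.\tag{6}$$

*The gain.* For $|N|\le1/4$ and $0\le\sigma\le1/4$,
$$e^{N-\sigma}=e^N-e^N(1-e^{-\sigma})\le1+N+N^2-\sigma/2 .$$
Take expectations and apply (5) and (6). The total coefficient of $\gamma\ell$ is $-1+\frac18+\frac1{32}<0$, so
$$\mathbb E\,e^{N-\sigma}\le1-\frac\gamma{1024}+2\gamma\rho+2\gamma^2\le1-\frac\gamma{2048}.$$
Finally, $e^{-T_j}=e^{-T}e^{N-\sigma}$ and $e^{-T}\ge1/4$, which gives the stated bound. ∎

We now show that no single sample has much influence on one bidder.

**Lemma 3.5.** *Let $\tau'$ be obtained in place of $\tau$ when one sample $c^r$ is replaced by any $c'\in\mathcal C$. For every bidder $i$, every $t<1/4$ and every family $\mathcal B$ of bundles,*
$$\Pr[S(\tau_i(t))\in\mathcal B]\le K\sqrt{\Pr[S(\tau_i'(t))\in\mathcal B]},\qquad\text{where }K=\exp(7\gamma^2m/\rho).$$

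*Proof.* Let $I_{ij}=\mathbf 1[c^r\notin E_i\text{ and }j\in O_i^r]$, and define $I'_{ij}$ in the same way from $c'$. Fix an item $j$. The replacement changes $Y_i^r$ by at most $I_{ij}+I'_{ij}+q_{ij}$, and these bounds sum over $i$ to at most $3$.

By (3), $Z_j$ changes by at most $3\gamma/2$ in $\ell_1$ norm. So $N_j$ changes by at most $3\gamma/2$, and $z_j$ changes by at most $3\gamma$ in Euclidean norm. Since $\|z_j-u\|\le T$ before and after, $\sigma_j$ changes by at most $2T\cdot3\gamma/8\le3\gamma/2$. Hence $T_j$ changes by at most $3\gamma$, and
$$|\tau_{ij}(t)-\tau'_{ij}(t)|\le\gamma\,(I_{ij}+I'_{ij}+4q_{ij}).$$

If $q_{ij}=0$, both intensities are zero. Otherwise $\tau'_{ij}(t)\ge q_{ij}/2$, because $T'_j\ge3/4$. By the definition of a heavy candidate,
$$\sum_{j:q_{ij}>0}\frac{(\tau_{ij}(t)-\tau'_{ij}(t))^2}{\tau'_{ij}(t)}\le6\gamma^2\sum_{j:q_{ij}>0}\Big(\frac{I_{ij}+I'_{ij}}{q_{ij}}+16q_{ij}\Big)\le6\gamma^2\Big(\frac{2m}\rho+16m\Big)\le\frac{14\gamma^2m}\rho .$$
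Now apply Lemma 3.2. ∎

The last lemma says that a round either finds a good allocation or deletes many candidates.

**Lemma 3.6.** *Let $p$ be the expected fraction of $\mathcal C$ deleted in a round. The expected welfare of the allocation in step 5 is at least*
$$W\big(\alpha_k+2^{-13}\gamma-6kK\sqrt p\,\big).$$

*Proof.* Condition first on the samples. The welfare has expectation $\sum_iF_i(\tau_i(0))$. Differentiating $e^{-t}F_i(\tau_i(t))$ and using $\tau_i(2)=0$ gives
$$F_i(\tau_i(0))=\int_0^2e^{-t}\Big[F_i(\tau_i(t))+\sum_jd_{ij}(t)\,\partial_jF_i(\tau_i(t))\Big]dt .\tag{7}$$

Let $J_t=\{j:t<T_j\}$, which is all of $M$ when $t<1/4$. For every $t$ we have $d_{ij}(t)=\mu_{it}(j\in O_i\cap J_t)$. So the bracket in (7) equals
$$\mathbb E\Big[v_i(S)+\sum_{j\in O_i\cap J_t}v_i(j\mid S)\Big],$$
where $c\sim\mu_{it}$ and $S=S(\tau_i(t))$ are independent. The quantity inside this expectation is nonnegative. Unless $(i,S)$ refutes $c$, it is at least $a(O_i\cap J_t)$. Since $a(O_i\cap J_t)\le W$, the bracket is at least
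$$\mathbb E_{c\sim\mu_{it}}\,a(O_i\cap J_t)-W\eta_{it},\qquad\text{where }\eta_{it}=\Pr[(i,S)\text{ refutes }c].\tag{8}$$
We now average the two terms of (8) over the samples.

*The main term.* Let $\bar a_j=\mathbb E_\pi a_j$, so that $\sum_j\bar a_j=W$. On $[0,1/4)$ we have $\mathbb E\mu_{it}=\pi+h(t)\Delta_i$ by (2), and the part containing $h$ integrates to zero against $e^{-t}$ by (1). Summed over the bidders, this interval therefore contributes $\sum_j\bar a_j(1-e^{-1/4})$. The interval $[1/4,2]$ contributes $\sum_j\bar a_j\,\mathbb E[e^{-1/4}-e^{-T_j}]$. By Lemma 3.4, the total is
$$\sum_j\bar a_j\,\mathbb E\big[1-e^{-T_j}\big]\ge W(\alpha_k+2^{-13}\gamma).$$

*The error term.* Let $p_{it}$ be the probability that $(i,S(\tau_i(t)))$ refutes a fresh candidate drawn from $\pi$, where the probability includes the choice of the samples. By step 6,
$$p=\frac1{2k}\sum_i\int_0^2p_{it}\,dt .$$
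For $t\ge1/4$ we have $\mathbb E\eta_{it}=p_{it}$.

Suppose $t\in[(r-1)\gamma,r\gamma)$ with $r\le n$. Replace $c^r$ by an independent $c'\sim\pi$, and apply Lemma 3.5 to the family of sets $S$ for which $(i,S)$ refutes $c^r$. The process $\tau'$ has the same distribution as $\tau$ and is independent of $c^r$. Averaging over the samples and $c'$, Jensen's inequality gives
$$\Pr\big[(i,S(\tau_i(t)))\text{ refutes }c^r\big]\le K\sqrt{p_{it}} .$$
By (2), $\mathbb E\eta_{it}\le\frac12K\sqrt{p_{it}}+2p_{it}$.

So $\mathbb E\eta_{it}\le3K\sqrt{p_{it}}$ for all $t$. By Jensen's inequality again, the error terms contribute at most
$$3KW\sum_i\int_0^2\sqrt{p_{it}}\,dt\le6kKW\sqrt p$$
to the expected sum of (7) over the bidders. ∎

*Proof of Theorem 3.1.* Replace $\beta$ by $\max\{\beta,m^{-1/2}\}$, which increases $\beta^2m$ by at most $1$. If now $\beta>2^{-30}$, query all $k2^m$ values and return an optimal allocation. This is within the claimed bound for a suitable $C$. Otherwise, let $\gamma$ be a power of two with $2^{15}\beta\le\gamma\le2^{16}\beta$. Then $n=1/(4\gamma)$ is an integer that is at least $2^{11}$.

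Query $v_{\max}=\max_iv_i(M)$, and note that $v_{\max}\le\mathrm{OPT}\le kv_{\max}$. We may assume $v_{\max}>0$. We use only candidates whose weights lie in $[0,v_{\max}]$ and are multiples of $\omega=\beta v_{\max}/m$. There are at most $e^{\xi}$ of them, where $\xi=m\ln(k(1+m/\beta))$.

For each multiple $W$ of $\omega$ in $[0,kv_{\max}]$, let $\mathcal C$ be the set of these candidates with value $W$, and run
$$R=\big\lceil(6kK/\beta)^2\xi\big\rceil$$
rounds, stopping early if $\mathcal C$ is empty. Return the best allocation found in any round. The number of queries is at most
$$k+(1+km/\beta)\,R\,(k+m+1)=(km)^{O(1)}K^2=(km)^{O(1)}e^{O(\beta^2m)} .$$

To analyze the welfare, take an optimal partition $(O_1,\dots,O_k)$ and order each $O_i$. Let $a_j$ be the marginal value of $j$ over its predecessors, rounded down to a multiple of $\omega$. Submodularity gives $a(B)\le v_i(B)$ for all $B\subseteq O_i$, so this candidate is never refuted. Its value $W^*$ satisfies $(1-\beta)\mathrm{OPT}\le W^*\le\mathrm{OPT}$.

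Consider the run with $W=W^*$, in which $\mathcal C$ never becomes empty. If its rounds delete fractions $x_1,\dots,x_R$ of the current set, then $\prod_s(1-x_s)\ge e^{-\xi}$, and hence $\sum_sx_s\le\xi$. Apply Lemma 3.6 to each round, conditioned on the past, and average over the rounds. By Jensen's inequality, the average expected welfare is at least
$$W^*\Big(\alpha_k+2^{-13}\gamma-6kK\sqrt{\xi/R}\Big)\ge(1-\beta)(\alpha_k+3\beta)\,\mathrm{OPT}\ge(\alpha_k+\beta)\,\mathrm{OPT}.$$
The best allocation is at least as good as the average. ∎

## 4 Open Questions

Three questions remain.

- Our algorithm maintains an exponentially long list of candidates. For fixed $k$, can the ratio $\alpha_k+\beta$ be attained in *time* $m^{O(1)}\exp(O(\beta^2m))$?
- The lower bound applies to deterministic algorithms, but the upper bound uses randomness. Is the deterministic exponent also $\Theta(\beta^2m)$?
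- The constants in our two exponents are far apart. What is the correct constant as $\beta\to0$, and how does it depend on $k$?
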